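# Pattern formation in bistable networks using symmetry-breaking leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pattern formation in a connected undirected network of $n$ identical agents with Laplacian coupling, where only $m$ leaders receive inputs and the inputs are unconstrained. With linear agents, one leader can form at most two sign patterns, and forming all $2^n$ requires $m=n$. We show that saturation removes this limitation. Let the agents be bistable and dissipative, with a reaction term that is either odd and analytic or a sigmoid minus a linear decay. Let the reaction strength exceed an explicit multiple of the maximum degree. Then a pattern can be formed from every initial state if and only if it is constant on the cells of the coarsest almost equitable partition that isolates the leaders. A single open-loop input of finite duration serves any bounded set of initial states. Under these conditions, one leader forms all $2^n$ patterns on almost every graph and on every rectangular grid other than $2\times2$ and $3\times3$. The proof rests on a global version of Brunovský's theorem on odd systems, which we also apply to a class of activator–inhibitor networks. We obtain no bounds on the size or duration of the inputs.

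## 1 Introduction

In leader–follower control, inputs act on a few agents and the interaction must carry their effect to the rest. Pattern formation is a demanding instance, because every agent has its own target. Li, Li, Liu and Hu (2025) posed this problem for linear Laplacian dynamics and treated it by intrinsic optimal control and distributed observers. Their assumptions include controllability, a connected leader graph, and that the pattern is an equilibrium under a constant input. Their numerical example uses seven leaders among nine agents. This leaves open which patterns a given small set of leaders can form.

For linear networks, graph symmetries and, more generally, almost equitable partitions obstruct controllability, but their absence does not ensure it (Rahmani et al., 2009; Zhang et al., 2014). Less is known for nonlinear agents. Whalen et al. (2015) examined the effect of symmetry numerically in small networks. Cuneo and Eckmann (2014) gave sufficient bracket conditions for Hamiltonian networks with polynomial springs. Zelazo and Faulwasser (2026) studied planning by differential flatness and showed that flatness at a synchronized equilibrium requires linear controllability.

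Feedback vertex set control selects attractors globally (Fiedler et al., 2013; Zañudo et al., 2017), but it must override every agent when each agent is bistable on its own. For reaction–diffusion equations on an interval, one can move along paths of locally controllable steady states (Coron and Trélat, 2004; Pouchol et al., 2019). In experiments, bit patterns have been written into a short bistable chain from its boundary (Watkins et al., 2025). None of these works determines the patterns available to given leaders on a general graph.

We keep the coupling and the inputs of Li et al. (2025), replace their linear growth term by a saturating one, and describe a pattern by its signs. The change of model is needed, since linear agents admit few patterns under any control law. When the reaction dominates the coupling, every pattern can grow from a small perturbation of the unstable uniform state. The difficulty is to return to a full neighborhood of that state after the network has left it, even when the linearization is uncontrollable. We resolve this topologically. For odd dynamics, the set of states that can be approached from everywhere has an interior that is symmetric and has no holes. By the Borsuk–Ulam theorem, this interior contains the origin.

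The results are the following.

- An odd analytic system is globally null controllable if it satisfies the Lie rank condition at the origin and has a globally asymptotically stable equilibrium under some constant input (Theorem 1).
- For dissipative bistable agents of odd analytic or sigmoidal type, with reaction dominating coupling, almost equitable partitions are the only obstruction to pattern formation. No measurement or communication is needed (Theorem 3).
- For odd superlinear activator–inhibitor networks, outside finitely many values of one parameter, leaders that leave no such obstruction can impose any stable pattern that can grow from the uniform state (Theorem 4).

Section 2 states the problem. Section 3 treats the return to the uniform state, and Section 4 characterizes the formable patterns. Section 5 concerns activator–inhibitor networks, and Section 6 gives examples with one leader.

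## 2 Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. The weights $w_{ij}=w_{ji}$ are positive on edges and zero elsewhere. Write $L$ for the Laplacian and $\Delta=\max_i\sum_jw_{ij}$. The indicator vector of $C\subseteq\mathcal V$ is $\mathbf 1_C$, and $\mathbf 1=\mathbf 1_{\mathcal V}$.

The leaders form a set $\mathcal V_l$ of $m\ge1$ agents, and the other agents are followers. Agent $i$ obeys
$$\dot x_i=\sum_jw_{ij}(x_j-x_i)+af(x_i)+u_i,$$
where $a>0$ and $u_i=0$ for followers. With $f$ applied entrywise, this reads
$$\dot x=-Lx+af(x)+Bu, \tag{1}$$
where the columns of $B$ are the vectors $\mathbf 1_{\{i\}}$, $i\in\mathcal V_l$. Inputs are piecewise constant with values in $\mathbf R^m$. The case $f(s)=s$ with unit weights is the model of Li et al. (2025).

**Definition 1.** For $\alpha\in\{\pm1\}^n$, the *pattern* $\mathcal P(\alpha)$ is the set $\{x:\alpha_ix_i>0\text{ for all }i\}$. It is *formable* if, for every initial state, some input makes $x(t)$ converge to a point of $\mathcal P(\alpha)$.

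Li et al. (2025) also require the limiting magnitudes to be equal. Even without that requirement, linear agents form few patterns.

**Lemma 1.** *If $f(s)=s$, then at most $2\sum_{k=0}^{m-1}\binom{n-1}{k}$ patterns are formable, even with locally integrable inputs.*

**Proof.** From $x(0)=0$ the state stays in the controllable subspace $\mathcal K$ of $(L,B)$. If it converges, then $\dot x_i$ converges for each follower, necessarily to zero. The limit therefore lies in
$$W=\{x\in\mathcal K:(aI-L)x\in\operatorname{im}B\}.$$
Since $\mathcal K=\operatorname{im}B+(aI-L)\mathcal K$, the matrix $aI-L$ induces a surjection $\mathcal K\to\mathcal K/\operatorname{im}B$ with kernel $W$. Hence $\dim W=m$. An $m$-dimensional subspace meets at most the stated number of open orthants (Cover, 1965). ∎

The bound equals $2$ for $m=1$ and is less than $2^n$ whenever $m<n$. A different obstruction is present for every $f$.

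**Definition 2.** A partition $\pi$ of $\mathcal V$ is *almost equitable* if, for any distinct cells $C,C'$, the sum $\sum_{j\in C'}w_{ij}$ is the same for all $i\in C$. It is *admissible* if, in addition, each leader is a cell by itself.

Let $V_\pi$ be the space of vectors that are constant on the cells of $\pi$. Then $\pi$ is admissible exactly when $LV_\pi\subseteq V_\pi$ and $\operatorname{im}B\subseteq V_\pi$. Intersecting these spaces shows that there is a coarsest admissible partition $\pi^*$. It is computed in polynomial time by repeatedly splitting cells (cf. Zhang et al., 2014).

Put $V^*=V_{\pi^*}$. A solution of (1) that starts in $V^*$ stays there, in both time directions and under every input. We say that the leaders *break all symmetries* if $V^*=\mathbf R^n$.

We form patterns in two steps.

**Step 1.** Bring the network close to a prescribed small perturbation, within $V^*$, of the uniform state $0$.

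**Step 2.** Choose this perturbation so that the uncontrolled network converges to the desired pattern.

## 3 Reaching the uniform state

We begin with a general system
$$\dot\xi=X(\xi)+Bu \tag{2}$$
on a finite-dimensional real vector space $V$. Here $X$ is $C^1$, and solutions are assumed to exist for all $t\ge0$. A set is *invariant* if no solution leaves it in forward time, whatever the input.

Call $q$ a *reset state* if, under some constant input, $q$ is an equilibrium and all solutions converge to it, uniformly on bounded sets. Given a reset state, let $\mathcal R$ be the closure of the set of states reachable from it. This is an invariant control set in the sense of Colonius and Kliemann (2000).

**Lemma 2.** *Suppose that (2) has a reset state.*

*(i) The set $\mathcal R$ is invariant and is contained in every nonempty closed invariant set.*

*(ii) If an open set $O$ meets $\mathcal R$ and $\Omega$ is bounded, then a single input on a finite interval takes all of $\Omega$ into $O$.*

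**Proof.** Invariance follows from continuous dependence on the initial state. A nonempty closed invariant set contains $q$, and hence contains $\mathcal R$.

For (ii), some input takes $q$ into $O$, and so takes a neighborhood of $q$ into $O$. Precede it by the constant input, applied until $\Omega$ has entered that neighborhood. ∎

The next lemma is a standard form of the Borsuk–Ulam theorem (cf. Matoušek, 2003).

**Lemma 3.** *Let $Z\subseteq\mathbf R^N$ be nonempty with $Z=-Z$. Suppose that, for every $k\ge0$, every continuous map $S^k\to Z$ is homotopic in $Z$ to a constant. Then $0\in Z$.*

**Proof.** There is an odd map $S^0\to Z$. An odd continuous map $S^k\to Z$ extends to the upper hemisphere of $S^{k+1}$ by a homotopy to a constant, and then to the lower hemisphere by oddness. We thus obtain an odd continuous map $S^N\to Z\subseteq\mathbf R^N$. By the Borsuk–Ulam theorem it has a zero. ∎

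For analytic $X$, let $\mathfrak g$ be the Lie algebra generated by $X$ and the columns of $B$, with bracket $[Y,Z]=(DZ)Y-(DY)Z$. Write $\mathfrak g(\xi)=\{Y(\xi):Y\in\mathfrak g\}$. We use two classical facts.

- **(F1)** The dimension of $\mathfrak g(\xi)$ is constant along solutions (Nagano, 1966).
- **(F2)** Suppose $\mathfrak g(\xi)=V$ for all $\xi$. Then every neighborhood of a state $z$ contains a nonempty open set of states reachable from $z$, and a nonempty open set of states from which $z$ is reachable (Krener, 1974).

**Theorem 1.** *Suppose that $X$ is analytic and odd, that (2) has a reset state, and that $\mathfrak g(0)=V$. Then $0\in\operatorname{int}\mathcal R$, and every point of $\operatorname{int}\mathcal R$ is reachable in finite time from every state.*

**Proof.** The set $\Sigma=\{\xi:\mathfrak g(\xi)\ne V\}$ is closed, and it is invariant by (F1). Every iterated bracket of the generators is an odd or an even field, so $\Sigma=-\Sigma$.

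Suppose that $\Sigma$ is nonempty. Then $q\in\Sigma$. The flow of the constant input, run for $t\in[0,\infty]$, deforms each compact subset of $\Sigma$ to $q$ within $\Sigma$. Lemma 3 gives $0\in\Sigma$, contrary to the hypothesis. Thus $\mathfrak g(\xi)=V$ everywhere.

By (F2), $U=\operatorname{int}\mathcal R$ is nonempty. For a fixed input, the solution maps are open and send $\mathcal R$ into itself, so $U$ is invariant. By oddness, $-\mathcal R$ is closed and invariant. Lemma 2(i) then gives $\mathcal R=-\mathcal R$, and hence $U=-U$.

Fix an open ball $O\subseteq U$, and let $\varphi:S^k\to U$ be continuous. By Lemma 2(ii), one input takes $\varphi(S^k)$ into $O$. Its solutions form a homotopy within $U$ from $\varphi$ to a map into $O$, and that map is homotopic in $O$ to a constant. Lemma 3 gives $0\in U$.

Finally, let $z\in U$. By (F2), $z$ is reachable from every point of some nonempty open subset of $U$. By Lemma 2(ii), every state can be steered into that subset. ∎

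**Remark 1.** Brunovský (1976) proved that oddness and the rank condition give local controllability at the origin. Theorem 1 shows that a reset state makes null controllability global. Pouchol et al. (2019) also pass through a globally stable state on the way to an unstable one, but they rely on an explicit path of locally controllable steady states. No such path is needed here.

To apply Theorem 1 to the network, we make two assumptions.

**Assumption 1.** $\mathcal G$ is a connected graph.

**Assumption 2.** The function $f$ is $C^1$, and there are $\kappa,r_0>0$ such that $f'(s)\le-\kappa$ for $|s|\ge r_0$. Moreover, one of the following holds.

- (a) $f$ is odd, real analytic and not linear.
- (b) $f(s)=\sigma(s)-\kappa_0s$, where $\kappa_0>0$ and $\sigma$ is bounded, nondecreasing and nonconstant.

Case (a) includes $s-s^3$. Case (b) requires neither symmetry nor analyticity.

**Lemma 4.** *Under Assumptions 1 and 2, solutions of (1) exist for all $t\ge0$, and (1) has a reset state.*

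**Proof.** Put $g(s)=\int_0^s\max\{\kappa,-f'(t)\}\,dt$. Then $g'\ge\kappa$, and $f+g$ is bounded. For each constant $u$, the equation $L\bar x+ag(\bar x)=Bu$ has a solution, because it is the stationarity condition of a strongly convex function. Along (1), the difference $e=x-\bar x$ satisfies
$$\tfrac12\tfrac{d}{dt}\|e\|^2\le-a\kappa\|e\|^2+C_0\|e\|,\qquad C_0=a\sqrt n\,\sup|f+g|. \tag{3}$$
So solutions exist for all $t\ge0$. The closed ball about $\bar x$ of radius $\rho=1+C_0/(a\kappa)$ is preserved by this flow and absorbs every bounded set.

Suppose that $|\bar x_i|\ge\rho+r_0$ for all $i$. On the ball, the Jacobian is then symmetric and at most $-a\kappa I$. The flow is a strict contraction there, and its fixed point is a reset state.

It remains to arrange this. Take $Bu=M\mathbf 1_{\mathcal V_l}$ with $M>0$. At a smallest entry of $\bar x$ we have $(L\bar x)_i\le0$, and hence $g(\bar x_i)\ge0$. Thus $\bar x\ge0$, and
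$$ag(\bar x_i)+\Delta\bar x_i\ge\sum_jw_{ij}\bar x_j+(Bu)_i .$$
By induction on the distance from the leaders, every $\bar x_i$ tends to infinity as $M\to\infty$. ∎

The next lemma computes the rank at the origin. The idea of refining sets of agents whose joint direction lies in the Lie algebra appears in Cuneo and Eckmann (2014).

**Lemma 5.** *Under Assumptions 1 and 2(a), system (1) satisfies $\mathfrak g(0)=V^*$.*

**Proof.** The generators are tangent to $V^*$, so $\mathfrak g(0)\subseteq V^*$.

Let $\hat{\mathfrak g}$ consist of the formal vector fields at $0$ that agree to each finite order with some element of $\mathfrak g$. It is a Lie algebra, it is closed under such approximation, and $\hat{\mathfrak g}(0)=\mathfrak g(0)$.

We use the following *projection rule*. Suppose that $E=\sum_i\lambda_i\zeta_i\partial_{\zeta_i}$ lies in $\hat{\mathfrak g}$, for some coordinates $\zeta$ centered at $0$. Each monomial field is an eigenvector of $\operatorname{ad}_E$, and we call the eigenvalue its $E$-weight. For $Y\in\hat{\mathfrak g}$, the part of $Y$ of any given weight also lies in $\hat{\mathfrak g}$. Indeed, to each finite order it equals an interpolation polynomial in $\operatorname{ad}_E$ applied to $Y$.

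Choose an odd $r\ge3$ with $f^{(r)}(0)\ne0$, and put
$$h=\frac{f^{(r-1)}}{f^{(r)}(0)},\qquad \psi(s)=s\exp\int_0^s\Big(\frac1{h(t)}-\frac1t\Big)dt .$$
Near $0$, both functions are odd and analytic, both equal $s+O(s^3)$, and $h\psi'=\psi$. Use the coordinates $\zeta_i=\psi(x_i)$. For a nonempty set $C$ and a series $\phi$, write
$$\phi_C=\sum_{i\in C}\phi(x_i)\partial_{x_i},\qquad Z_C^k=\sum_{i\in C}\zeta_i^k\partial_{\zeta_i}.$$
We identify vectors with fields that are constant in the coordinates $x$. Then
$$h_C=Z_C^1,\qquad \mathbf 1_C=\sum_{k\text{ even}}\theta_kZ_C^k,\qquad [Z_C^k,Z_C^l]=(l-k)Z_C^{k+l-1},$$
where the coefficients $\theta_k$ depend only on $\psi$, and $\theta_0=1$.

*Claim 1. Let $b=\sum_jc_j\mathbf 1_{C_j}\in\hat{\mathfrak g}$, with disjoint sets $C_j$ and distinct $c_j>0$. Then each $\mathbf 1_{C_j}$ lies in $\hat{\mathfrak g}$.*

The field $\operatorname{ad}_b^{r-1}X$ is a nonzero multiple of $E=\sum_jc_j^{r-1}Z^1_{C_j}$, so $E\in\hat{\mathfrak g}$. Fix $j$ and put $C=C_j$. The part of $b$ of $E$-weight $-c_j^{r-1}$ is $c_jZ_C^0$. Hence $Z_C^0\in\hat{\mathfrak g}$.

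If $\theta_k=0$ for all $k\ge2$, then $Z_C^0=\mathbf 1_C$ and we are done. Otherwise choose $k\ge2$ with $\theta_k\ne0$. The part of $\operatorname{ad}_{Z_C^0}^{k-1}b$ of $E$-weight zero is $c_j\theta_k\,k!\,Z_C^1$, so $Z_C^1\in\hat{\mathfrak g}$. The part of $b$ of $Z_C^1$-weight zero is $b-c_j\mathbf 1_C$. Hence $\mathbf 1_C\in\hat{\mathfrak g}$.

*Claim 2. If $\mathbf 1_C\in\hat{\mathfrak g}$, then $f'_C\in\hat{\mathfrak g}$.*

Repeated brackets of $\mathbf 1_C$ with $X$ show that $f''_C$ and $Z_C^1$ lie in $\hat{\mathfrak g}$. Let $J=\{k:Z_C^k\in\hat{\mathfrak g}\}$. By the projection rule and closedness, $\phi_C\in\hat{\mathfrak g}$ exactly when its expansion involves only $Z_C^k$ with $k\in J$. The set $J$ contains $0$ and $1$. Bracketing with $Z_C^0$ shows that it is an initial segment of the nonnegative integers.

If $3\in J$, then brackets with $Z_C^2$ put every $k$ in $J$, and the claim follows.

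Otherwise $J\subseteq\{0,1,2\}$. Then $\mathbf 1_C=Z_C^0+\theta_2Z_C^2$. Since $f''$ is odd, $f''_C=\eta Z_C^1$ for some $\eta$. There are two cases.

- If $\theta_2\ne0$, then $f'_C+\eta Z_C^0/(2\theta_2)$ commutes with $\mathbf 1_C$. It has the form $\phi_C$ with $\phi'=0$, so it is a multiple of $\mathbf 1_C$.
- If $\theta_2=0$, then $\zeta=x$ and $f'_C=f'(0)\mathbf 1_C+\eta Z_C^2/2$. The field $a\eta Z_C^2/2$ is the part of $[\mathbf 1_C,X]$ of $Z_C^1$-weight one.

In both cases $f'_C\in\hat{\mathfrak g}$, which proves Claim 2.

Now let $\mathcal F=\{C:\mathbf 1_C\in\hat{\mathfrak g}\}$. This family contains each leader singleton. Claim 1, applied to $\mathbf 1_C+\mathbf 1_{C'}$, shows that it is closed under intersections. By linearity it is closed under unions and differences.

Let $C\in\mathcal F$. Since $[\mathbf 1_C,X]=af'_C-L\mathbf 1_C$, Claim 2 gives
$$b=\Delta\mathbf 1_C-L\mathbf 1_C\in\hat{\mathfrak g}.$$
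This vector is nonnegative, and it is positive at every neighbor of $C$ outside $C$. By Claim 1, its positive level sets belong to $\mathcal F$. Connectedness then gives $\mathcal V\in\mathcal F$.

The minimal nonempty members of $\mathcal F$ therefore form a partition $\pi$. For each cell $C$ we have just shown that $L\mathbf 1_C\in V_\pi$. So $\pi$ is admissible, and $V^*\subseteq V_\pi\subseteq\mathfrak g(0)$. ∎

We can now carry out Step 1. Case (b) is reduced to case (a) by averaging over shifts of the nonlinearity. This draws on dither (Zames and Shneydor, 1976) and on the enlargement method of Jurdjevic and Kupka (1985).

**Theorem 2.** *Under Assumptions 1 and 2, for every $a>0$, the set $\mathcal R$ of system (1) lies in $V^*$ and contains a neighborhood of $0$ in $V^*$.*

**Proof.** Lemmas 2 and 4 give $\mathcal R\subseteq V^*$. In case (a), apply Theorem 1 and Lemma 5 to the restriction of (1) to $V^*$.

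Consider case (b). We first show that
$$\mathcal R+c\mathbf 1=\mathcal R\quad\text{for all }c\in\mathbf R. \tag{4}$$
Put $A=-L-a\kappa_0I$. Since $e^{-tL}\mathbf 1_{\{i\}}\to\mathbf 1/n$, the controllable subspace of $(A,B)$ contains $\mathbf 1$. For each $\tau>0$, choose an input with $\int_0^\tau e^{A(\tau-t)}Bu\,dt=c\mathbf 1$. From $z\in\mathcal R$, system (1) then reaches
$$e^{A\tau}z+c\mathbf 1+a\int_0^\tau e^{A(\tau-t)}\sigma(x(t))\,dt .$$
Because $\sigma$ is bounded, this tends to $z+c\mathbf 1$ as $\tau\to0$. This proves (4).

Call $\nu$ a *normal* at $z\in\mathcal R$ if $z$ is a point of $\mathcal R$ nearest to $z+\nu$. By the Bony–Brezis theorem (see Redheffer, 1972), the forward flow of a locally Lipschitz field $Y$ preserves the closed set $\mathcal R$ if and only if $\nu^TY(z)\le0$ for all such pairs.

By (4), a normal $\nu$ at $z$ satisfies $\nu^T\mathbf 1=0$ and is also a normal at $z+c\mathbf 1$. Since $L\mathbf 1=0$, we obtain
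$$\nu^T\big(Az+a\sigma(z+c\mathbf 1)+Bu\big)\le0\quad\text{for all }c\text{ and }u. \tag{5}$$

Let $G$ be the standard Gaussian density and $S=\int\sigma'>0$. Define
$$\hat\sigma(s)=\frac1S\iint\sigma(s+c+t)\,\sigma'(c)\,G(t)\,dc\,dt .$$
This is an average of shifts of $\sigma$. It is real analytic, being the convolution of a bounded function with $G$. Its derivative is the convolution of $G$ with
$$s\mapsto S^{-1}\int\sigma'(s+c)\sigma'(c)\,dc,$$
which is even, nonnegative, integrable and not zero. So $\hat\sigma'$ is even and positive, and tends to zero at infinity. Therefore
$$\tilde f(s)=\hat\sigma(s)-\hat\sigma(0)-\kappa_0s$$
satisfies Assumption 2(a).

Averaging (5) and using $\nu^T\mathbf 1=0$ shows that $\mathcal R$ is invariant for the network with $\tilde f$ in place of $f$. By Lemma 2(i), $\mathcal R$ contains the corresponding set $\tilde{\mathcal R}$ of that network. By case (a), $\tilde{\mathcal R}$ contains a neighborhood of $0$ in $V^*$. ∎

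**Remark 2.** The network need not be controllable, even when $V^*=\mathbf R^n$. In case (b), if $v$ is an eigenvector of $L$ with $B^Tv=0$, then $v^Tx(t)$ is bounded independently of the input. Such a vector exists in Example 2 below.

## 4 Open-loop control strategy

For Step 2 we take the agents to be bistable, with the unstable state placed at the origin.

**Assumption 3.** The function $f$ has three consecutive zeros $s_-<0<s_+$, with $f'(0)>0$ and $f'(s_\pm)<0$.

Fix $0<\delta<\min|s_\pm|$ such that $f'<0$ on the intervals $I_\pm=[s_\pm-\delta,s_\pm+\delta]$. Put $p_+=s_+-\delta$ and $p_-=s_-+\delta$, and define
$$\ell=s_+-s_-+2\delta,\qquad \mu=\min\Big\{|f(s_++\delta)|,\ |f(s_--\delta)|,\ \inf_{0<\tau\le1}\frac{|f(\tau p_\pm)|}{\tau}\Big\}.$$
Assumption 3 gives $\mu>0$. We require the reaction to dominate the coupling in the sense that
$$a>\Delta\ell/\mu . \tag{6}$$
This condition involves the graph only through $\Delta$. For $f(s)=s-s^3$ and $\delta=1/3$ we have $\ell=8/3$ and $\mu=10/27$, so $a\ge8\Delta$ suffices.

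Let $\mathcal B_\alpha=\prod_iI_{\alpha_i}\subset\mathcal P(\alpha)$, and let $p^\alpha$ be the vertex of this box with entries $p_{\alpha_i}$. The first assertion below is the familiar multistability of weakly coupled bistable units (cf. MacKay and Sepulchre, 1995).

**Lemma 6.** *Let Assumptions 2 and 3 and condition (6) hold, and let $u=0$. Each box $\mathcal B_\alpha$ contains an exponentially stable equilibrium $x^\alpha$ that attracts the whole box. The solution through $p^\alpha$ tends to $0$ as $t\to-\infty$.*

**Proof.** On $\mathcal B_\alpha$ we have $|(Lx)_i|\le\Delta\ell<a\mu$. The vector field therefore points strictly inward on every face. Its Jacobian is symmetric and negative definite on the box, so the flow is a strict contraction there. This gives $x^\alpha$, in the interior of the box.

Next let $N(x)=\max_i\max\{x_i/p_+,\,x_i/p_-\}$. Suppose that $N(x)=\tau\in(0,1]$, and that the maximum is attained at $x_i=\tau p_\pm$. Then $|(Lx)_i|\le\tau\Delta\ell$, and hence
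$$\frac{\dot x_i}{p_\pm}\ge\frac{a\mu-\Delta\ell}{\ell}\,\tau .$$
Thus $N$ decays exponentially in backward time on $\{N\le1\}$. Since $N(p^\alpha)=1$, the second assertion follows. ∎

**Theorem 3.** *Let Assumptions 1–3 and condition (6) hold. For $\alpha\in\{\pm1\}^n$, the following are equivalent.*

*(i) The pattern $\mathcal P(\alpha)$ is formable.*

*(ii) The vector $\alpha$ is constant on every cell of $\pi^*$.*

*(iii) For every bounded $\Omega\subset\mathbf R^n$ there is a single input, zero after a finite time, under which every solution starting in $\Omega$ converges exponentially to $x^\alpha$.*

*In particular, all $2^n$ patterns are formable if and only if the leaders break all symmetries. If $f$ is a polynomial, one may take $\Omega=\mathbf R^n$ in (iii).*

**Proof.** Clearly (iii) implies (i).

Assume (i). Solutions from $0$ stay in $V^*$, so $V^*$ meets $\mathcal P(\alpha)$. This gives (ii).

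Assume (ii). Then $p^\alpha\in V^*$. By Lemma 6, the backward solution through $p^\alpha$ tends to $0$ within $V^*$, so by Theorem 2 it meets $\mathcal R$. This solution lies in the basin of $x^\alpha$, which is open in $\mathbf R^n$. By Lemma 2(ii), one input takes all of $\Omega$ into the basin. Setting $u=0$ afterwards gives (iii).

A polynomial satisfying Assumption 2 has odd degree at least three and a negative leading coefficient. With $u=0$ we then have $\frac d{dt}\|x\|^2\le c_1-c_2\|x\|^4$ for some $c_1,c_2>0$. So all solutions lie in one fixed ball at time $1$, and we apply (iii) to that ball. ∎

**Remark 3.** The input depends on the model, on $\alpha$ and on $\Omega$, but not on the state. The leaders need a common starting time and no observers or communication. For odd $f$, each entry of $x^\alpha$ is within $\delta$ of the corresponding entry of $s_+\alpha$. The equal-magnitude patterns of Li et al. (2025) are therefore obtained to any accuracy when $a/\Delta$ is large enough.

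**Remark 4.** Assumption 3 and condition (6) were used only in Lemma 6. For every $a>0$, the same proof imposes any asymptotically stable equilibrium whose basin contains points of $V^*$ arbitrarily close to $0$.

## 5 Activator–inhibitor networks

Theorem 1 uses neither monotonicity nor a gradient structure, so it also applies to the FitzHugh–Nagumo network
$$\dot x=-Lx+af(x)-\gamma y+Bu,\qquad \dot y=-dLy+\gamma x-\beta y, \tag{7}$$
where $a,\beta,\gamma,d>0$. The leaders act only on their own activator $x$.

For $f(s)=s-s^3$, an isolated agent is stable at the origin if $a<\beta$ and $a\beta<\gamma^2$. A Laplacian mode with eigenvalue $\lambda$ is nevertheless unstable if $(a-\lambda)(\beta+d\lambda)>\gamma^2$. This is the Turing instability (cf. Nakao and Mikhailov, 2010).

Put $H=L+\gamma^2(dL+\beta I)^{-1}$ and $v=H\mathbf 1_{\mathcal V_l}$.

**Assumption 4.** We have $f(s)/s\to-\infty$ as $|s|\to\infty$, and $v_i\ne0$ for every follower $i$.

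On a connected graph, all entries of $(dL+\beta I)^{-1}$ are positive. The condition on $v$ therefore excludes at most $n-m$ values of $\gamma$.

**Theorem 4.** *Let Assumptions 1, 2(a) and 4 hold.*

*(i) Every state of (7) in $V^*\times V^*$ can be steered to the origin in finite time.*

*(ii) Let $\Lambda$ be a compact asymptotically stable set of the uncontrolled system. Suppose that its basin contains points of $V^*\times V^*$ arbitrarily close to the origin. Then for every bounded $\Omega\subset\mathbf R^{2n}$ there is a single input, zero after a finite time, under which every solution starting in $\Omega$ converges to $\Lambda$.*

**Proof.** We first find a reset state. Take $g$ as in Lemma 4; it is now odd and superlinear. The terms in $\gamma$ are skew-symmetric. Hence (3) and the contraction estimate hold for (7), with $\min\{a\kappa,\beta\}$ in place of $a\kappa$. The same computation about the origin shows that solutions exist for all $t\ge0$. It therefore suffices to find equilibria $(\bar x,\bar y)$ of the system with $-g$ in place of $f$, under constant inputs, for which $\min_i|\bar x_i|$ is arbitrarily large.

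Let $\bar x$ minimize
$$\tfrac12x^THx+a\sum_i\int_0^{x_i}g(s)\,ds$$
subject to $x_i=M$ at the leaders. Put $\bar y=\gamma(dL+\beta I)^{-1}\bar x$. Since $H\bar x+ag(\bar x)\in\operatorname{im}B$, this pair is such an equilibrium. The vector $z=\bar x-M\mathbf 1_{\mathcal V_l}$ vanishes at the leaders and satisfies
$$(Hz)_i+ag(z_i)=-Mv_i\quad\text{for every follower }i. \tag{8}$$
Multiply by $z_i$ and sum. Since $H$ is positive definite, we get $ag(\|z\|_\infty)\le M\|v\|_1$. Superlinearity gives $\|z\|_\infty=o(M)$ as $M\to\infty$. By (8), $ag(z_i)=-Mv_i+o(M)$, so $|z_i|\to\infty$ for every follower. A reset state therefore exists.

Next we compute the rank, following Lemma 5 in the coordinates $(\zeta,y)$. Claim 1 remains valid when $b$ has an additional constant $y$-component, and it yields the fields $(\mathbf 1_{C_j},0)$. The reason is that this component does not affect $\operatorname{ad}_b^{r-1}X$, has weight zero, and commutes with every $Z_C^k$. Claim 2 is unchanged.

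If $(\mathbf 1_C,0)\in\hat{\mathfrak g}$, the bracket with $X$ now gives
$$(\Delta\mathbf 1_C-L\mathbf 1_C,\ \gamma\mathbf 1_C)\in\hat{\mathfrak g}.$$
Claim 1 supplies the positive level sets of the first component. Subtracting their indicators with suitable coefficients gives $(0,\mathbf 1_C)\in\hat{\mathfrak g}$. The last part of the proof of Lemma 5 then gives $\mathfrak g(0)=V^*\times V^*$.

The subspace $V^*\times V^*$ is closed and invariant, so it contains the reset state. Theorem 1, applied on this subspace, proves (i). It also shows that $\mathcal R$ meets the open basin of $\Lambda$. Lemma 2(ii) proves (ii). ∎

When the leaders break all symmetries, every stable Turing pattern that can grow from arbitrarily small perturbations can thus be imposed from any initial state. The same holds for stable oscillations that grow in this way.

## 6 Examples

We now show that one leader is often enough.

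**Theorem 5.** *A single leader breaks all symmetries in each of the following cases.*

*(i) The graph is connected, the leader is arbitrary, and the edge weights avoid a finite union of hyperplanes.*

*(ii) The graph is a rectangular grid with unit weights, other than $2\times2$ and $3\times3$, and the leader is suitably placed.*

*(iii) The graph is the random graph $G(n,1/2)$ with unit weights. Here the conclusion holds for every choice of leader, with probability tending to one.*

**Proof.** If $\{s\}$ is a cell, then by induction the vertices within a given distance of $s$ form a union of cells. So the distance from $s$ is constant on cells.

(i) Suppose that $i\ne j$ share a cell. Then $i$ has a neighbor closer to the leader, and this neighbor lies in another cell $C'$. The equality $\sum_{k\in C'}w_{ik}=\sum_{k\in C'}w_{jk}$ is one of finitely many nontrivial linear relations among the weights.

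(ii) On a path, choose an end vertex. Now consider an $n_1\times n_2$ grid with $2\le n_1\le n_2$. Vertices at equal distance from the leader are not adjacent, because the grid is bipartite. Cells therefore contain no edges, so the degree is constant on cells.

If $n_1<n_2$, choose the leader $(1,1)$. Its distances to the corners are $0$, $n_1-1$, $n_2-1$ and $n_1+n_2-2$. If $n_1=n_2\ge4$, choose $(1,2)$. Its distances to the corners are $1$, $n_1-2$, $n_1$ and $2n_1-3$.

In both cases the four distances are distinct. The corners are the only vertices of degree two, so each corner is a cell. The distances from $(1,1)$ and $(1,n_2)$ then determine every vertex.

(iii) Fix a leader. Let $N$ be its neighbors and $N'$ the other followers. Split $N'$ into eight classes according to the number of neighbors in $N$, modulo $8$. The set $N$ and each class are unions of cells.

Reveal the edges at the leader and those between $N$ and $N'$. Given $N$, the residues are independent, and they are nearly uniform when $N$ is large. By Chernoff and union bounds, the following hold except with exponentially small probability:

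- $N$ and $N'$ each have at least $n/3$ vertices;
- each class has at least $n/30$ vertices;
- no two vertices of $N$ have the same neighbors in $N'$.

Now reveal the edges inside $N'$. Two vertices of one class have equal numbers of neighbors in each of the other seven classes with probability $O(n^{-7/2})$. There are at most $n^3$ choices of a leader and a pair. So with probability $1-O(n^{-1/2})$, for every leader, every vertex of $N'$ is a cell. The third property then separates the vertices of $N$. The graph is also connected with probability tending to one. ∎

In the following examples the weights are one, $f(s)=s-s^3$, and $a\ge32$.

**Example 1.** Li et al. (2025) form the stripes $\alpha=(1,1,1,-1,-1,-1,1,1,1)$ on the $3\times3$ grid with seven leaders and linear agents. Take agent $2$ as the only leader. Distance and degree separate the sets $\{2\}$, $\{1,3\}$, $\{5\}$, $\{4,6,8\}$ and $\{7,9\}$. Agent $8$ is separated from $4$ and $6$ because it has no neighbor in $\{1,3\}$. Thus $\alpha$ is constant on the cells of $\pi^*$. By Theorem 3, one input at agent $2$ forms these stripes from every initial state.

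**Example 2.** On the $7\times7$ grid, the Laplacian eigenvalues are
$$4-2\cos(j\pi/7)-2\cos(k\pi/7),\qquad 0\le j,k\le6.$$
The eigenvalue $4$ has multiplicity six. With fewer than six leaders, the linearization at every uniform state is therefore uncontrollable. Nevertheless, by Theorems 3 and 5, a single leader at $(1,2)$ forms each of the $2^{49}$ patterns from every initial state. With linear agents it forms at most two.

## 7 Concluding remarks

For bistable agents satisfying Assumption 2, with reaction dominating coupling, the formable patterns are determined by one partition of the graph. They do not depend on the shape of the nonlinearity or on controllability of the linearization. Once formed, a pattern persists without input.

The proofs establish that suitable inputs exist, but they do not bound their amplitude, their duration or their sensitivity to model error. All three may grow quickly with the size of the network. Superlinear reaction terms without odd symmetry, such as the unbalanced Nagumo cubic, are not covered, and we do not know whether Theorem 3 holds for them.

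## References

Brunovský, P. (1976). Local controllability of odd systems. *Banach Center Publications*, 1, 39–45.

Colonius, F. and Kliemann, W. (2000). *The Dynamics of Control*. Birkhäuser.

Coron, J.-M. and Trélat, E. (2004). Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM J. Control Optim.*, 43, 549–569.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14, 326–334.

Cuneo, N. and Eckmann, J.-P. (2014). Controlling general polynomial networks. *Commun. Math. Phys.*, 328, 1255–1274.

Fiedler, B., Mochizuki, A., Kurosawa, G. and Saito, D. (2013). Dynamics and control at feedback vertex sets. I. *J. Dyn. Differ. Equ.*, 25, 563–604.

Jurdjevic, V. and Kupka, I. (1985). Polynomial control systems. *Math. Ann.*, 272, 361–368.

Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12, 43–52.

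Li, T., Li, Y., Liu, Z. and Hu, X. (2025). Pattern formation using an intrinsic optimal control approach. arXiv:2505.01302.

MacKay, R. S. and Sepulchre, J.-A. (1995). Multistability in networks of weakly coupled bistable units. *Physica D*, 82, 243–254.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.

Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18, 398–404.

Nakao, H. and Mikhailov, A. S. (2010). Turing patterns in network-organized activator–inhibitor systems. *Nature Physics*, 6, 544–550.

Pouchol, C., Trélat, E. and Zuazua, E. (2019). Phase portrait control for 1D monostable and bistable reaction–diffusion equations. *Nonlinearity*, 32, 884–909.

Rahmani, A., Ji, M., Mesbahi, M. and Egerstedt, M. (2009). Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM J. Control Optim.*, 48, 162–186.

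Redheffer, R. M. (1972). The theorems of Bony and Brezis on flow-invariant sets. *Amer. Math. Monthly*, 79, 740–747.

Watkins, A. A. et al. (2025). Arbitrary mechanical memory encoding via nonlinear waves in bistable metamaterials. arXiv:2508.20321.

Whalen, A. J., Brennan, S. N., Sauer, T. D. and Schiff, S. J. (2015). Observability and controllability of nonlinear networks: The role of symmetry. *Phys. Rev. X*, 5, 011005.

Zames, G. and Shneydor, N. A. (1976). Dither in nonlinear systems. *IEEE Trans. Autom. Control*, 21, 660–667.

Zañudo, J. G. T., Yang, G. and Albert, R. (2017). Structure-based control of complex networks with nonlinear dynamics. *Proc. Natl. Acad. Sci. USA*, 114, 7234–7239.

Zelazo, D. and Faulwasser, T. (2026). Differential flatness of nonlinear consensus networks: A graph-theoretic perspective. arXiv:2611.12562.

Zhang, S., Cao, M. and Camlibel, M. K. (2014). Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents. *IEEE Trans. Autom. Control*, 59, 745–750.
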